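# A Short Convergence Proof for Decentralized Gradient Tracking in Monotone DR-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Zhang, Shen, Mi and Qian (2019) analyzed two gradient-tracking Frank–Wolfe methods for maximizing a nonnegative, monotone, continuous DR-submodular function over a compact convex set. The objective is an average of smooth, Lipschitz functions stored at the nodes of a network whose weight matrix has a spectral gap. Their methods reach the value $(1-1/e)\mathrm{OPT}-\epsilon$ in $O(1/\epsilon)$ communication rounds with exact gradients. With unbiased stochastic gradients of bounded variance, they reach it in expectation in $\tilde O(1/\epsilon)$ rounds, using $\tilde O(1/\epsilon^3)$ samples per node.

We derive both results, for the same algorithms, from one deterministic inequality that allows arbitrary gradient errors. Its proof uses two short lemmas in place of seven. A short additional argument shows that, for symmetric positive semidefinite weights, the error bound is linear in the inverse spectral gap.

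## 1 Introduction

Consider $n$ nodes that communicate along the edges of a graph. Node $i$ has access to a function $F_i$, and the nodes jointly seek to solve

$$
\max_{x\in\mathcal C}\;F(x):=\frac1n\sum_{i=1}^nF_i(x), \tag{1}
$$

where $\mathcal C$ is compact and convex and $F$ is monotone and continuous DR-submodular. Xie et al. (2019) proposed a deterministic method, DeGTFW, and a stochastic method, DeSGTFW, for this problem. In both, each node takes Frank–Wolfe steps using a running estimate of $\nabla F$.

Most of the original analysis bounds the error of that estimate at each iteration. This is done separately for the two methods. The stochastic case requires an induction that treats the iterations before and after a threshold $t_0$ differently.

However, the final objective value depends on these errors only through their *sum*. The sum is controlled by the length of the path traced by the gradients fed to the tracker. That path stays close to a reference path, consisting of the local gradients at the average iterate, whose length is bounded independently of the number of iterations. Disagreement between nodes and sampling noise are both just displacements from this path, so one triangle inequality handles them together.

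Under Assumptions 1–3 of Section 5 (a spectral gap, a compact convex feasible set, and smooth Lipschitz local functions), we obtain the following.

- **One bound for both methods.** Theorem 1 holds on every run, whatever the gradient errors are.
- **The guarantees of Xie et al.** Setting the errors to zero gives their deterministic result. Taking one expectation, for unbiased samples of bounded variance, gives their stochastic result. Both hold for the average output and for every node's output.
- **A refinement.** If the weight matrix is also symmetric and positive semidefinite, the dependence on the spectral gap $1-\beta$ improves from $(1-\beta)^{-2}$ to $(1-\beta)^{-1}$. The main proof does not use this refinement.

The main proof is given in full in Appendices A.1–A.4 and invokes no result from the literature.

## 2 Related Work

**Continuous DR-submodular maximization.** The argument leading to the ratio $1-1/e$ is that of continuous greedy (Calinescu et al., 2011), in the Frank–Wolfe form of Bian et al. (2017). Mokhtari et al. (2018) gave a decentralized version that needs $O(1/\epsilon^2)$ rounds with exact gradients. Our Lemma 1 and the one-step inequality in Appendix A.3 follow their analysis, as do the corresponding parts of Xie et al. (2019). Gao et al. (2021) later reduced the sample complexity to $O(1/\epsilon^2)$ with different algorithms. Online versions of the problem are studied by Q. Zhang et al. (2022) and Wan et al. (2026), among others.

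**Gradient tracking.** The tracker is a form of dynamic average consensus (Zhu and Martínez, 2010). Wai et al. (2017) combined it with Frank–Wolfe steps, and the threshold induction of Xie et al. comes from that work.

Bounds in terms of gradient path length are known in distributed online convex optimization (Y. Zhang et al., 2019). The closest earlier argument is that of W. Zhang et al. (2023, Lemmas 2 and 3). They bound the cumulative tracking error by the summed gradient increments, and estimate the increments by passing through the average iterate. They consider convex losses, exact gradients and a different update of the iterates, with constants that depend on $n$. Our inequality (10) is a spectral-norm version of their Lemma 3, and we do not claim it as new. Our contribution is to show that this inequality, applied on each sample path and combined with one reference sequence, replaces both tracking analyses of Xie et al.

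For unconstrained problems, Koloskova et al. (2021) showed that gradient tracking has a better dependence on the spectral gap when the negative eigenvalues of the weight matrix are controlled. Proposition 1 is a result of the same kind for problem (1).

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and $\|\cdot\|_2$ for the spectral norm of a matrix. Vector inequalities and the maximum $\vee$ are coordinatewise. A bar denotes the average over nodes, as in $\bar x=\frac1n\sum_i x_i$, and $J=\frac1n\mathbf 1\mathbf 1^\top$.

All functions are differentiable on a box $\mathcal X=\{x\in\mathbb R^p:0\le x\le u\}$ with $u>0$. The function $F$ is *monotone* if $F(x)\le F(y)$ whenever $x\le y$, or equivalently if $\nabla F\ge0$. It is *DR-submodular* if $\nabla F(x)\ge\nabla F(y)$ whenever $x\le y$. We let $x^*$ be a maximizer in (1).

## 4 The Algorithms

Fix a number of iterations $T\ge1$ and a weight matrix $W$, where $W_{ij}=0$ if $i\ne j$ are not neighbors. Start from $x_i^1=d_i^0=y_i^0=0$. At iteration $t=1,\dots,T$, node $i$ obtains an estimate $y_i^t$ of $\nabla F_i(x_i^t)$ and computes

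$$
d_i^t=\sum_{j}W_{ij}\big(d_j^{t-1}+y_j^t-y_j^{t-1}\big), \tag{2}
$$

$$
v_i^t\in\operatorname*{argmax}_{v\in\mathcal C}\langle d_i^t,v\rangle,
\qquad
x_i^{t+1}=\sum_jW_{ij}x_j^t+\frac1T v_i^t. \tag{3}
$$

Its output is $x_i^{T+1}$. Node $j$ can send $x_j^t$ and $d_j^{t-1}+y_j^t-y_j^{t-1}$ together, so each iteration takes one communication round.

The two methods of Xie et al. differ only in the estimate:

- **DeGTFW** uses $y_i^t=\nabla F_i(x_i^t)$.
- **DeSGTFW** takes $y_i^t$ to be the mean of $t^2$ stochastic gradients of $F_i$ at $x_i^t$.

We allow arbitrary $y_i^t\in\mathbb R^p$ and measure their error by

$$
\eta_t:=\Big(\frac1n\sum_{i=1}^n\|y_i^t-\nabla F_i(x_i^t)\|^2\Big)^{1/2}.
$$

## 5 Convergence Analysis

We first state the assumptions and the general bound, and then specialize it to the two methods. All proofs are in Appendix A.

**Assumption 1.** The matrix $W$ is nonnegative and doubly stochastic, and $\beta:=\|W-J\|_2<1$.

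For symmetric $W$, the number $\beta$ is the second largest eigenvalue magnitude. Symmetry is needed only in Proposition 1.

**Assumption 2.** The set $\mathcal C\subseteq\mathcal X$ is nonempty, compact and convex. For all $v,w\in\mathcal C$, we have $\|v\|\le R$ and $\|v-w\|\le D$.

**Assumption 3.** On $\mathcal X$, each $F_i$ is $G$-Lipschitz and each $\nabla F_i$ is $L$-Lipschitz. The average $F$ is monotone and DR-submodular, and $F(0)\ge0$.

### 5.1 Arbitrary Gradient Estimates

The first lemma shows that the outputs are feasible and that the nodes stay close together.

**Lemma 1.** *Under Assumptions 1 and 2, every $x_i^t$ lies in $\mathcal X$, every $x_i^{T+1}$ lies in $\mathcal C$, and $\bar x^{t+1}=\bar x^t+\bar v^t/T$ for $t\le T$. Moreover,*

$$
\Big(\frac1n\sum_{i=1}^n\|x_i^t-\bar x^t\|^2\Big)^{1/2}\le\frac{R}{T(1-\beta)},\qquad 1\le t\le T+1. \tag{4}
$$

The second lemma bounds the total error of the search directions.

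**Lemma 2.** *Let $e_t=\frac1n\sum_i\|d_i^t-\nabla F(\bar x^t)\|$ and $S=\frac{LR}{1-\beta}+\sum_{t=1}^T\eta_t$. Under Assumptions 1–3,*

$$
\sum_{t=1}^Te_t\le S+\frac{\beta}{1-\beta}\,(G+LR+2S).
$$

The continuous greedy argument turns this into the main result.

**Theorem 1.** *Under Assumptions 1–3, let*

$$
B=\frac{LR^2}{2}+\frac{\beta D(G+LR)}{1-\beta}+\frac{(1+\beta)LRD}{(1-\beta)^2}.
$$

*For any estimates $y_i^t$, the outputs of (2)–(3) lie in $\mathcal C$ and satisfy*

$$
F(\bar x^{T+1})\ge\Big(1-\frac1e\Big)F(x^*)-\frac BT-\frac{(1+\beta)D}{(1-\beta)T}\sum_{t=1}^T\eta_t, \tag{5}
$$

$$
F(x_i^{T+1})\ge F(\bar x^{T+1})-\frac{\sqrt n\,GR}{T(1-\beta)}\qquad\text{for every node }i. \tag{6}
$$

### 5.2 DeGTFW and DeSGTFW

The next two corollaries are the guarantees of Theorems 1 and 2 of Xie et al. The $O(\cdot)$ notation treats $L,G,R,D,\beta,n,\sigma$ as fixed, and $\tilde O(\cdot)$ also hides logarithmic factors.

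**Corollary 1.** *Under Assumptions 1–3, DeGTFW satisfies (6) and*

$$
F(\bar x^{T+1})\ge(1-1/e)F(x^*)-B/T.
$$

*Hence the average output and every local output attain $(1-1/e)F(x^*)-\epsilon$ with $O(1/\epsilon)$ communication rounds and $O(1/\epsilon)$ gradient evaluations per node.*

The stochastic method needs one more assumption. As usual, ties in (3) are broken measurably.

**Assumption 4.** Conditionally on the past, the samples drawn by node $i$ at iteration $t$ are independent, have mean $\nabla F_i(x_i^t)$, and have mean squared error at most $\sigma^2$.

**Corollary 2.** *Under Assumptions 1–4, DeSGTFW satisfies (6) and*

$$
\mathbb E\,F(\bar x^{T+1})\ge\Big(1-\frac1e\Big)F(x^*)-\frac BT-\frac{1+\beta}{1-\beta}\cdot\frac{\sigma D(1+\log T)}{T}.
$$

*Hence the average output and every local output attain $(1-1/e)F(x^*)-\epsilon$ in expectation with $\tilde O(1/\epsilon)$ communication rounds and $\tilde O(1/\epsilon^3)$ stochastic gradients per node.*

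**Comparison of the bounds.** We have

$$
B\le\frac{LR^2}2+\frac{LRD}{1-\beta}+\frac{\beta D}{1-\beta}\Big(G+\frac{3LR}{1-\beta}\Big).
$$

The right side is the constant obtained by summing the deterministic estimates in Appendices A.5–A.6 of Xie et al. It follows that the error in Corollary 2 is at most

$$
\frac{LR^2}{2T}+\frac{LRD}{T(1-\beta)}+\frac{(\sigma+M)D(1+\log T)}T,
\qquad
M=\frac{\beta}{1-\beta}\Big(G+2\sigma+\frac{3LR}{1-\beta}\Big).
$$

This is the error term of their inequality (64), with the explicit constant $M$ in the role of the constant $\tilde M$ from their induction. In Corollary 2 itself, the logarithm multiplies only the noise term.

**Comparison of the proofs.** Lemma 1 and the greedy step retain the content of their Lemmas 1–3. Lemma 2 replaces all of their Lemmas 4–7. The following steps are no longer needed:

- the separate proof that the tracker preserves the average gradient;
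- the two different estimates, (41) and (56) in their paper, for increments of the local gradients;
- the $O(1/t)$ bound on the expected disagreement between trackers, with its threshold $t_0$ and two-regime induction;
- a second convergence analysis for the stochastic method.

### 5.3 Positive Semidefinite Weights

The term of order $(1-\beta)^{-2}$ in $B$ arises because the tracker may amplify the effect of disagreement between nodes. When $W$ is positive semidefinite, there is no such amplification in mean square.

**Proposition 1.** *If $W$ is also symmetric and positive semidefinite, then Theorem 1 and Corollaries 1 and 2 hold, under their respective assumptions, with $B$ replaced by*

$$
B'=\frac{LR^2}{2}+\frac{\beta D(G+LR)+LRD}{1-\beta}.
$$

Any symmetric $W$ satisfying Assumption 1 can be replaced by $(I+W)/2$. This matrix is positive semidefinite, uses the same edges, and has spectral gap at least $(1-\beta)/2$.

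## 6 Conclusion

The guarantees for DeGTFW and DeSGTFW are two cases of one deterministic inequality. Summing the tracking error over time reduces the analysis to a path-length estimate. Probability is needed only to bound the variance of a sample mean.

## A Proofs

A bold letter $\mathbf z$ denotes the $n\times p$ matrix with rows $z_1,\dots,z_n$, and $|\mathbf z|=(\frac1n\sum_i\|z_i\|^2)^{1/2}$. This rescaled Frobenius norm satisfies

$$
|A\mathbf z|\le\|A\|_2|\mathbf z|,\qquad \frac1n\sum_i\|z_i\|\le|\mathbf z|,\qquad \|z_i\|\le\sqrt n\,|\mathbf z|.
$$

Both $J$ and $I-J$ are orthogonal projections. Since $WJ=JW=J$, we have $W^k-J=(W-J)^k$ for $k\ge1$. With the convention $\beta^0=1$, it follows that

$$
\|W^k-J\|_2\le\beta^k\qquad(k\ge0). \tag{7}
$$

### A.1 Proof of Lemma 1

*Proof.* Averaging (3) over the nodes gives $\bar x^{t+1}=\bar x^t+\bar v^t/T$. Unrolling (3) gives

$$
\mathbf x^{t+1}=\frac1T\sum_{s=1}^tW^{t-s}\mathbf v^s,\qquad 0\le t\le T. \tag{8}
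$$

Each row of $W^{t-s}\mathbf v^s$ is a convex combination of points of $\mathcal C$. Hence $x_i^{t+1}\in\frac tT\mathcal C\subseteq\mathcal X$, and in particular $x_i^{T+1}\in\mathcal C$. Multiplying (8) by $I-J$ and using (7),

$$
|\mathbf x^{t+1}-J\mathbf x^{t+1}|\le\frac1T\sum_{s=1}^t\beta^{t-s}R\le\frac R{T(1-\beta)}.\qquad\square
$$

### A.2 Proof of Lemma 2

*Proof.* Unrolling (2) gives $\mathbf d^t=\sum_{s=1}^tW^{t-s+1}(\mathbf y^s-\mathbf y^{s-1})$. The increments $\mathbf y^s-\mathbf y^{s-1}$ sum to $\mathbf y^t$, so

$$
\mathbf d^t-J\mathbf y^t=\sum_{s=1}^t(W^{t-s+1}-J)(\mathbf y^s-\mathbf y^{s-1}). \tag{9}
$$

Take norms and sum over $t$. By (7), each increment receives total weight at most $\beta+\beta^2+\cdots$. Thus

$$
\sum_{t=1}^T|\mathbf d^t-J\mathbf y^t|\le\frac\beta{1-\beta}\sum_{t=1}^T|\mathbf y^t-\mathbf y^{t-1}|. \tag{10}
$$

Define the reference path by $\mathbf h^0=0$ and $h_i^t=\nabla F_i(\bar x^t)$ for $t\ge1$. It satisfies

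$$
\sum_{t=1}^T|\mathbf h^t-\mathbf h^{t-1}|\le G+LR,
\qquad
\sum_{t=1}^T|\mathbf y^t-\mathbf h^t|\le S. \tag{11}
$$

The first bound holds because $|\mathbf h^1|\le G$ and $\bar x^t$ moves by at most $R/T$ per iteration. The second follows from $|\mathbf y^t-\mathbf h^t|\le\eta_t+L|\mathbf x^t-J\mathbf x^t|$ and (4).

By (11) and the triangle inequality, the sum on the right of (10) is at most $G+LR+2S$. Every row of $J\mathbf h^t$ equals $\nabla F(\bar x^t)$, so

$$
\sum_{t=1}^Te_t\le\sum_{t=1}^T\Big(|\mathbf d^t-J\mathbf y^t|+|J(\mathbf y^t-\mathbf h^t)|\Big)
\le\frac\beta{1-\beta}(G+LR+2S)+S.\qquad\square
$$

### A.3 Proof of Theorem 1

*Proof.* Feasibility is part of Lemma 1. Let $\delta_t=F(x^*)-F(\bar x^t)$. Fix $t\le T$, and put $x=\bar x^t$, $g=\nabla F(x)$ and $w=(x^*-x)\vee0$. Then $0\le w\le x^*$ and $x+w=x\vee x^*\in\mathcal X$. Using monotonicity, DR-submodularity and $g\ge0$, in that order,

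$$
\delta_t\le F(x+w)-F(x)=\int_0^1\langle\nabla F(x+sw),w\rangle\,ds\le\langle g,w\rangle\le\langle g,x^*\rangle. \tag{12}
$$

The choice of $v_i^t$ ensures $\langle d_i^t,x^*-v_i^t\rangle\le0$, and therefore

$$
\langle g,x^*-v_i^t\rangle\le\langle g-d_i^t,x^*-v_i^t\rangle\le D\|g-d_i^t\|.
$$

Averaging over $i$ and applying (12) gives $\langle g,\bar v^t\rangle\ge\delta_t-De_t$. Since $\nabla F$ is $L$-Lipschitz and $\bar x^{t+1}=x+\bar v^t/T$,

$$
\delta_{t+1}\le\delta_t-\frac{\langle g,\bar v^t\rangle}T+\frac{LR^2}{2T^2}
\le\Big(1-\frac1T\Big)\delta_t+\frac{De_t}T+\frac{LR^2}{2T^2}.
$$

We have $\delta_1\le F(x^*)$, $F(x^*)\ge0$ and $(1-1/T)^T\le1/e$. Iterating the last display thus yields

$$
\delta_{T+1}\le\frac{F(x^*)}e+\frac{LR^2}{2T}+\frac DT\sum_{t=1}^Te_t. \tag{13}
$$

Substituting Lemma 2 gives (5). Finally, (4) implies $\|x_i^{T+1}-\bar x^{T+1}\|\le\sqrt nR/(T(1-\beta))$. As $F$ is $G$-Lipschitz, (6) follows. $\square$

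### A.4 Proof of Corollaries 1 and 2

*Proof.* For DeGTFW, $\eta_t=0$. By (5) and (6), any $T\ge\big(B+\sqrt nGR/(1-\beta)\big)/\epsilon$ suffices. Each iteration uses one round and one gradient per node.

For DeSGTFW, Assumption 4 gives $\mathbb E\,\eta_t^2\le\sigma^2/t^2$. By Jensen's inequality,

$$
\mathbb E\sum_{t=1}^T\eta_t\le\sum_{t=1}^T\frac\sigma t\le\sigma(1+\log T).
$$

Taking expectations in (5) gives the stated bound. Together with (6), it shows that some $T=O(\epsilon^{-1}\log(1/\epsilon))$ suffices. The method uses $T$ rounds and $\sum_{t\le T}t^2\le T^3$ samples per node. $\square$

### A.5 Proof of Proposition 1

*Proof.* Write $\mathbf d=K\mathbf y$ for the linear map on sequences defined by (2), with all sequences equal to zero at time $0$. A standard energy argument for linear filters shows that every sequence $\mathbf z$ satisfies

$$
\sum_{t=1}^T|(K\mathbf z)^t|^2\le\sum_{t=1}^T|\mathbf z^t|^2. \tag{14}
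$$

Indeed, after diagonalizing $W$ in an orthonormal basis, it suffices to treat scalar sequences $a_t=\lambda(a_{t-1}+z_t-z_{t-1})$ with $0\le\lambda\le1$. If $\lambda=1$, then $a_t=z_t$. Otherwise, set $q_t=z_t-a_t$ and $c=\lambda/(1-\lambda)\ge0$. The recursion becomes $a_t=c(q_t-q_{t-1})$, so

$$
z_t^2-a_t^2=q_t^2+2c\,q_t(q_t-q_{t-1})\ge c\,(q_t^2-q_{t-1}^2).
$$

Summing over $t$, with $q_0=0$, proves (14).

Now decompose $\mathbf y=\mathbf h+\mathbf r+\mathbf z$, where $\mathbf h$ is as in Appendix A.2 and, for $t\ge1$,

$$
r_i^t=y_i^t-\nabla F_i(x_i^t),\qquad z_i^t=\nabla F_i(x_i^t)-\nabla F_i(\bar x^t).
$$

Then $|\mathbf r^t|=\eta_t$, and (4) gives $|\mathbf z^t|\le LR/(T(1-\beta))$. By linearity,

$$
\mathbf d^t-J\mathbf h^t=\big[(K(\mathbf h+\mathbf r))^t-J(\mathbf h^t+\mathbf r^t)\big]+J\mathbf r^t+(K\mathbf z)^t.
$$

Take norms and sum over $t$. For the bracket, use (10), which holds for any input sequence, together with the first bound in (11). For the last term, use Cauchy–Schwarz and (14). This gives

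$$
\sum_{t=1}^Te_t\le\frac\beta{1-\beta}\Big(G+LR+2\sum_{t=1}^T\eta_t\Big)+\sum_{t=1}^T\eta_t+\frac{LR}{1-\beta}.
$$

Substituting into (13) yields (5) with $B'$ in place of $B$. Inequality (6) is unchanged, and the corollaries follow as in Appendix A.4. $\square$
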